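# On the Range of the Clarke Subdifferential of Regular Distance Functions

Claude

*Autonomous unpublished manuscript*

Burke, Ferris, and Qian proved that, in finite dimensions, the Clarke subdifferential of a distance function $d_C$ which is regular at $x\in C$ is the normal cone truncated by the dual unit ball. We ask which sets can occur in infinite dimensions. In $\ell_q(\Gamma)$, with $1<q<\infty$ and $\Gamma$ infinite, and hence in infinite dimensional Hilbert space, they are exactly the sets

$$\{\zeta:\|\zeta\|_0^{q'}+\psi_M^*(\zeta)^{q'}\le 1\},$$

where $q'$ is the conjugate exponent and $\psi_M^*$ is the support function of an arbitrary closed convex set $M\ni0$. All of these are limits of truncated cones. On the other hand, every infinite dimensional Banach space has an equivalent norm for which some regular distance function has a subdifferential, at a point of the set, that is not such a limit. For $x\notin C$ we determine the possible subdifferentials in every separable Banach space. We also show, in any Banach space, that regularity off the set always forces strict differentiability if and only if the norm is uniformly Gâteaux differentiable.

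## 1. INTRODUCTION

Let $d_C$ denote the distance function of a nonempty closed subset $C$ of a real Banach space $X\neq\{0\}$. For convex $C$ and $x\in C$ one has

$$\partial d_C(x)=\mathbb B^0\cap N_C(x).\tag{1}$$

Burke, Ferris, and Qian [7] studied what remains when convexity is replaced by the regularity of $d_C$ at $x$. Their sharpest results need one of two further hypotheses. For $x\in C$, the space is finite dimensional. Then (1) holds, and the regularity of $d_C$ is equivalent to that of $C$ [7, Theorem 8 and Corollary 9]. For $x\notin C$, the point has a nearest point in $C$. Then $\partial d_C(x)$ lies in the dual unit sphere, and is a singleton if the norm is smooth [7, Theorems 14 and 16].

Borwein and Fabian [2] showed that in every infinite dimensional Banach space the regularity of $C$ fails to imply that of $d_C$. Formula (1) has been recovered under stronger hypotheses on $C$ (see [6, 15]). For $x\notin C$, Wu and Ye [17] removed the nearest point from [7, Theorem 16] when the norm is uniformly Gâteaux differentiable. The use of such norms goes back to Zajíček [18] and to Borwein, Fitzpatrick, and Giles [4].

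These papers give counterexamples and sufficient conditions. Our aim is to keep only the regularity of $d_C$ and to find all the subdifferentials that can then occur. Section 2 shows how to realize limits of convex subdifferentials. Section 3 treats $x\in C$ in $\ell_q(\Gamma)$, where we obtain an exact formula, a geometric criterion for regularity, and a converse. Section 4 shows that, for other norms, a regular distance function can have a subdifferential which cannot even be approximated by sets of the form (1). Section 5 treats $x\notin C$.

Several devices are borrowed. Sets that accumulate at a point along independent directions are a standard source of examples (e.g., see [3]). The functions $h\mapsto\lim\|u_n+h\|$ are the types of Krivine and Maurey [14]. The convexity of $\|\cdot\|^2-d_C^2$ in Hilbert space is due to Asplund [1].

We follow the notation of [7]. The unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^0$, the dual norm is $\|\cdot\|_0$, and $\psi_A^*$ is the support function of $A$. The Clarke tangent cone, its polar, and the contingent cone are $T_C(x)$, $N_C(x)$, and $K_C(x)$. We write

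$$d_C^-(x;h)=\liminf_{t\downarrow0}\frac{d_C(x+th)-d_C(x)}t,$$

and $d_C^0(x;\cdot)=\psi^*_{\partial d_C(x)}$ is the Clarke directional derivative. The function $d_C$ is *regular* at $x$ if $d_C^-(x;\cdot)=d_C^0(x;\cdot)$. Strict differentiability is meant as in [7, 8], and is equivalent to $\partial d_C(x)$ being a singleton. For $x\in C$ it is standard that

$$d_C^0(x;h)=\limsup_{y\to x,\ y\in C,\ t\downarrow0}\frac{d_C(y+th)}t.\tag{2}$$

Let $\mathcal D$ be the family of nonempty weak* closed convex subsets of $\mathbb B^0$. Limits in $\mathcal D$ refer to pointwise convergence of support functions. Define

$$\mathcal R_{\rm in}:=\{\partial d_C(x): C\text{ closed},\ x\in C,\ d_C\text{ regular at }x\},$$

and define $\mathcal R_{\rm out}$ in the same way with $x\notin C$. A *truncated cone* is a set $\mathbb B^0\cap K^0$, where $K$ is a nonempty closed convex cone in $X$. Its support function is $d_K$.

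We use two classical facts about an infinite dimensional $X$ (see [11]). The Josefson–Nissenzweig theorem provides a weak* null sequence of unit vectors in $X^*$. Mazur's lemma provides, for each finite dimensional subspace $F$ and $\varepsilon>0$, a unit vector $u$ with $\|h+su\|\ge(1-\varepsilon)\|h\|$ for all $h\in F$ and $s\in\mathbb R$.

## 2. LIMITS OF THE CONVEX CASE

Most of our constructions rest on the following lemma.

**LEMMA 1.** *Let $D\in\mathcal D$, $p=\psi_D^*$, and $r\ge0$. Let $C_n$ be nonempty sets with $r<d_{C_n}(0)\to r$. Suppose that for each $h\in X$ there are $\delta>0$ and $\varepsilon_n\to0$ such that*

$$d_{C_n}(y+th)\le d_{C_n}(y)+t(p(h)+\varepsilon_n),\tag{3}$$

$$d_{C_n}(th)\ge r+t(p(h)-\varepsilon_n)\tag{4}$$

*for all $n$, $\|y\|<\delta$, and $0<t<\delta$. Let $C$ be the closure of $\bigcup_nC_n$. Then $d_C(0)=r$, $d_C$ is regular at $0$, and $\partial d_C(0)=D$.*

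*Proof.* We have $d_C=\inf_nd_{C_n}$, so $d_C(0)=r$. Fix $m$. Since

$$\min_{n<m}d_{C_n}(0)>r=\inf_{n\ge m}d_{C_n}(0),$$

we have $d_C=\inf_{n\ge m}d_{C_n}$ near $0$. Taking infima in (3) and (4) gives

$$p(h)-\sup_{n\ge m}\varepsilon_n\le d_C^-(0;h)\le d_C^0(0;h)\le p(h)+\sup_{n\ge m}\varepsilon_n.$$

Let $m\to\infty$. ∎

**PROPOSITION 2.** *A set $D\in\mathcal D$ belongs to $\mathcal R_{\rm in}$ in each of the following cases:*

(a) *$D$ is the limit of a sequence of truncated cones $\mathbb B^0\cap K_n^0$, and no $K_n$ is a subspace.*

(b) *$X$ is separable and infinite dimensional, and $D$ is a limit of truncated cones.*

*Proof.* (a) Choose $k_n\in K_n$ with $-k_n\notin K_n$ and $k_n\to0$, and set $C_n=k_n+K_n$. Then $0<d_{C_n}(0)\to0$. Inequality (3) follows from the sublinearity of $d_{K_n}$, and (4), with $r=0$, follows from $C_n\subset K_n$.

(b) Let $(h_i)$ be dense in $X$. For $n\ge2$ there is a closed convex cone $K$ with $|d_K(h_i)-\psi_D^*(h_i)|<1/n$ for $i\le n$. Passing to a subcone, we may take $K$ finitely generated. Apply Mazur's lemma to the span of $K$ and $h_1,\dots,h_n$, with $\varepsilon=1/n$. The cone $K_n=K+\mathbb R_+u$ is closed and is not a subspace, and

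$$(1-1/n)\,d_K(h_i)\le d_{K_n}(h_i)\le d_K(h_i)\qquad(i\le n).$$

Thus (a) applies. ∎

**COROLLARY 3.** *If $X$ is infinite dimensional and $0<\|\zeta\|_0<1$, then the segment $[0,\zeta]$ belongs to $\mathcal R_{\rm in}$. Hence regularity of $d_C$ at $x\in C$ always implies (1) if and only if $X$ is finite dimensional.*

*Proof.* Take a weak* null sequence of unit vectors $g_n$, and $s_n\in(0,2]$ such that $\zeta_n=\zeta+s_ng_n$ has norm one. Apply Proposition 2(a) to the half-spaces $K_n=\{h:\langle\zeta_n,h\rangle\le0\}$. The segment $[0,\zeta]$ is not a truncated cone. The finite dimensional statement is [7, Theorem 8]. ∎

## 3. THE NONCONVEX CASE: $x\in C$ AND $X=\ell_q(\Gamma)$

In this section $X=\ell_q(\Gamma)$, where $1<q<\infty$, and $1/q+1/q'=1$. We use the familiar fact that if $v_n\to v$ weakly and $\|v_n-v\|\to r$, then

$$\|h-v_n\|^q\to\|h-v\|^q+r^q\qquad\text{for all }h\in X.\tag{5}$$

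**DEFINITION 4.** Let $x\in C$. Consider sequences $(x_n,t_n)$ with $x_n\in C$, $x_n\to x$, and $t_n\downarrow0$. Such a sequence *yields* $v\in X$ if, along some subsequence, there are $v_n$ with

$$x_n+t_nv_n\in C,\qquad v_n\to v\text{ weakly},\qquad\limsup\|v_n-v\|\le1.$$

Let $L_C(x)$ be the set of vectors yielded by every such sequence. Let $M_C(x)$ be the set of vectors yielded by some sequence with $x_n\equiv x$.

Clearly $T_C(x)\subset L_C(x)\subset M_C(x)$. In finite dimensions $L_C(x)=T_C(x)$ and $M_C(x)=K_C(x)$. In general these sets are not cones.

For any set $M\subset X$ containing $0$, put

$$p_M(h):=\inf_{v\in M,\ r>0}\big(\|h-rv\|^q+r^q\big)^{1/q},\qquad D_M:=\{\zeta:\|\zeta\|_0^{q'}+\psi_M^*(\zeta)^{q'}\le1\}.$$

The inequality $\zeta\le p_M$ says that $\langle\zeta,y\rangle+r\psi_M^*(\zeta)\le(\|y\|^q+r^q)^{1/q}$ for all $y\in X$ and $r>0$. Since $\psi_M^*\ge0$, Hölder's inequality and its converse give

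$$\zeta\le p_M\iff\zeta\in D_M.\tag{6}$$

The gauge of $D_M$ determines $\psi_M^*$. Hence $M\mapsto D_M$ is injective on closed convex sets containing $0$. If $M$ is a closed convex cone, then $D_M=\mathbb B^0\cap M^0$.

We begin with the counterpart of [7, Theorem 4].

**PROPOSITION 5.** *Let $x\in C$, $L=L_C(x)$, and $M=M_C(x)$. Then*

$$d_C^-(x;\cdot)=p_M\qquad\text{and}\qquad d_C^0(x;\cdot)\le p_L.$$

*Proof.* Let $r>0$ and suppose that $(x_n,rs_n)$ yields $v$. Along the subsequence, $d_C(x_n+s_nh)/s_n\le\|h-rv_n\|$. By (5), the upper limit of the right hand side is at most $(\|h-rv\|^q+r^q)^{1/q}$. Taking $x_n\equiv x$ gives $d_C^-(x;h)\le p_M(h)$. Taking a sequence $(x_n,s_n)$ that attains (2) gives $d_C^0(x;h)\le p_L(h)$.

Next choose $s_n\downarrow0$ and $w_n$ with $x+s_nw_n\in C$ and $\|h-w_n\|\to d_C^-(x;h)$. We may assume that $w_n\to w$ weakly and $\|w_n-w\|\to\rho$. Then $d_C^-(x;h)^q=\|h-w\|^q+\rho^q$. For every $r>\rho$ the sequence $(x,rs_n)$ yields $w/r$, so $p_M(h)^q\le\|h-w\|^q+r^q$. Let $r\downarrow\rho$. ∎

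The next proof uses two known facts about the Fréchet subdifferential $\partial_F$.

(A) *The multidirectional mean value inequality* ([9]; for spaces with a Fréchet smooth norm see [5, Section 3.6]). Let $f$ be Lipschitz, let $Y$ be nonempty, closed, bounded, and convex, and let $\inf_Yf-f(y)>\alpha$. Then there are points $z$ arbitrarily close to $\operatorname{co}(\{y\}\cup Y)$, and $\zeta\in\partial_Ff(z)$, such that $\langle\zeta,y'-y\rangle>\alpha$ for all $y'\in Y$.

(B) If $z\notin C$, every element of $\partial_Fd_C(z)$ has norm one. If $z\in C$, then $\partial_Fd_C(z)$ is the intersection of $\mathbb B^0$ with the Fréchet normal cone (see [6] or [16, Section 1.3]).

**THEOREM 6.** *Let $C$ be a closed subset of $\ell_q(\Gamma)$, $1<q<\infty$, and let $x\in C$. Then $d_C$ is regular at $x$ if and only if $L_C(x)=M_C(x)$. In this case $M=M_C(x)$ is closed and convex, its recession cone is $T_C(x)$, and*

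$$\partial d_C(x)=\{\zeta:\|\zeta\|_0^{q'}+\psi_M^*(\zeta)^{q'}\le1\}.\tag{7}$$

*Moreover, (1) then holds if and only if $M=T_C(x)$.*

*Proof.* If $L_C(x)=M$, then $d_C$ is regular at $x$ by Proposition 5. Conversely, suppose that $d_C$ is regular at $x$. Then (7) follows from Proposition 5 and (6). We show that every $v\in\overline{\operatorname{co}}\,M$ belongs to $L_C(x)$.

For a finite set $\Delta\subset\Gamma$ let $A=v+\{w\in\mathbb B:w|_\Delta=0\}$. We claim that

$$t^{-1}\inf_{y+tA}d_C\to0\qquad\text{as }y\to x\text{ in }C\text{ and }t\downarrow0.\tag{8}$$

If not, (A) gives $\varepsilon>0$, $z_n\to x$, and $\zeta_n\in\partial_Fd_C(z_n)$ with $\zeta_n>\varepsilon$ on $A$. By (B) we may assume that $\|\zeta_n\|_0=1$. Minimizing over $A$, we get

$$\langle\zeta_n,v\rangle-\varepsilon\ge\big(1-\|\zeta_n|_\Delta\|_0^{q'}\big)^{1/q'}.$$

A subsequence of $(\zeta_n)$ converges weakly to some $\zeta$, and $\zeta\in\partial d_C(x)$ by [8, Proposition 2.1.5]. Since $\Delta$ is finite, we may pass to the limit. With (7) this gives

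$$\langle\zeta,v\rangle-\varepsilon\ge\big(1-\|\zeta\|_0^{q'}\big)^{1/q'}\ge\psi_M^*(\zeta)\ge\langle\zeta,v\rangle,$$

a contradiction. This proves (8).

Now let $(x_n,t_n)$ be as in Definition 4. Using (8), choose inductively $n_1<n_2<\cdots$ and $v_k$ such that

$$x_{n_k}+t_{n_k}v_k\in C,\qquad\|v_k-v-w_k\|\le1/k,$$

where $w_k\in\mathbb B$ vanishes on the first $k$ elements, in fixed enumerations, of the supports of each of $w_1,\dots,w_{k-1}$. Then $w_k\to0$ coordinatewise, hence weakly. So the sequence yields $v$. Therefore $\overline{\operatorname{co}}\,M\subset L_C(x)\subset M$, and these three sets coincide.

Finally,

$$T_C(x)=\{h:p_M(h)=0\}=\bigcap_{r>0}rM,$$

which is the recession cone of $M$. The last assertion follows from $\mathbb B^0\cap N_C(x)=D_{T_C(x)}$ and the injectivity of $M\mapsto D_M$. ∎

In infinite dimensions, nothing more can be said about $M$.

**THEOREM 7.** *Let $X=\ell_q(\Gamma)$, with $1<q<\infty$ and $\Gamma$ infinite. For every closed convex set $M\ni0$ there is a closed set $C\ni0$ such that $d_C$ is regular at $0$ and $M_C(0)=M$. Thus $M\mapsto D_M$ is a bijection from the closed convex sets containing $0$ onto $\mathcal R_{\rm in}$. Every member of $\mathcal R_{\rm in}$ is a limit of truncated cones.*

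*Proof.* Let $\hat K$ be the closure of $\{(rv,r):v\in M,\ r>0\}$ in $X\oplus_q\mathbb R$. It is a convex cone that contains $(0,1)$ but not $(0,-1)$. Since $p_M(h)=d_{\hat K}(h,0)$, the function $p_M$ is sublinear, and so $p_M=\psi_{D_M}^*$ by (6).

Choose distinct $\gamma_1,\gamma_2,\ldots\in\Gamma$. Define $U_nh=(h',h(\gamma_n))$, where $h'(\gamma_k)=h(\gamma_{k+1})$ for $k\ge n$ and $h'=h$ at all other coordinates. Then $U_n$ is a linear isometry of $X$ onto $X\oplus_q\mathbb R$, and $U_nh\to(h,0)$. The cones $K_n=U_n^{-1}\hat K$ are not subspaces, and

$$d_{K_n}(h)=d_{\hat K}(U_nh)\to p_M(h).$$

By Proposition 2(a), $D_M=\partial d_C(0)$ for some closed $C\ni0$ with $d_C$ regular at $0$. Theorem 6 and the injectivity of $M\mapsto D_M$ give $M_C(0)=M$ and the remaining assertions. ∎

For instance, the set $M=\{v\in\ell_2:\sup_n|v_n|\le1\}$ gives

$$\partial d_C(0)=\{\zeta:\|\zeta\|_2^2+\|\zeta\|_1^2\le1\},\qquad N_C(0)=\ell_2.$$

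Here $\partial d_C(0)$ contains no positive multiple of $\mathbb B^0\cap N_C(0)$.

**COROLLARY 8.** *Let $X$ be an infinite dimensional Hilbert space and let $D\in\mathcal D$. Then $D\in\mathcal R_{\rm in}$ if and only if $0\in D$ and $\|\cdot\|^2-(\psi_D^*)^2$ is convex.*

*Proof.* For every nonempty set $S$, the function $\|h\|^2-d_S(h)^2=\sup_{s\in S}(2\langle h,s\rangle-\|s\|^2)$ is convex. Taking $S=t^{-1}(C-x)$ and letting $t\downarrow0$ proves necessity.

Conversely, let $p=\psi_D^*\ge0$ and suppose that $g=\|\cdot\|^2-p^2$ is convex. Set

$$M=\{w:p(k)^2\le\|k-w\|^2+1\text{ for all }k\}.$$

Then $0\in M$, and $p\le p_M$ by homogeneity. Given $h$, choose an affine minorant $2\langle\cdot,v\rangle-c$ of $g$ that is exact at $h$. Since $g(v)\le\|v\|^2$, we may write $c=\|v\|^2+\rho^2$ with $\rho\ge0$. Thus $p(k)^2\le\|k-v\|^2+\rho^2$ for all $k$, with equality at $k=h$. Hence $v/r\in M$ for all $r>\rho$, and $p_M(h)\le p(h)$. By (6), $D=D_M=D_{\overline{\operatorname{co}}M}$, so Theorem 7 applies. ∎

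Formula (1) cannot be rescued by assuming regularity at more points.

**EXAMPLE 9.** Let $X=\ell_2$ and $\delta_n=2^{-n}$. Put $s_+=\max\{s,0\}$ and

$$f_n(s)=s^2-(2-\delta_n)(|s|-\delta_n)_+^2,\qquad F(y)=\sum_nf_n(y_n),\qquad C=\{y:F(y)\le0\}.$$

*Then $d_C$ is regular at every point of $X$, but $\partial d_C(0)=2^{-1/2}\mathbb B$, while $\mathbb B\cap N_C(0)=\mathbb B$.*

*Proof.* The function $F$ is $C^1$. Each function $f_n(s)+s^2$ is strictly convex and lies between $0$ and $\delta_ns^2+4\delta_n|s|$. Hence $G=F+\|\cdot\|^2$ is strictly convex and weakly sequentially continuous. For $|s|\ge\delta_n$, $f_n$ is a quadratic in $|s|$ with leading coefficient $-(1-\delta_n)$ and a positive maximum. Therefore

$$(f_n'(s)/2)^2>-(1-\delta_n)f_n(s)\qquad\text{for }|s|>\delta_n.\tag{9}$$

*Points outside $C$.* With $e_n$ the unit vectors, $F(v+re_n)\to F(v)-r^2$. So $v+re_n\in C$ for large $n$ whenever $r^2>F(v)_+$. It follows that

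$$d_C(x)^2=\min_v\{\|x-v\|^2+F(v)_+\}.\tag{10}$$

The minimand equals $\|x\|^2-2\langle x,v\rangle+\max\{G(v),\|v\|^2\}$, which is strictly convex and coercive in $v$. The minimizer $v=v(x)$ is therefore unique, and the convex function $\|\cdot\|^2-d_C^2$ has subdifferential $\{2v(x)\}$ at $x$. Thus $d_C$ is strictly differentiable, hence regular, at each $x\notin C$, with gradient $(x-v)/d_C(x)$.

*Nonzero points of $C$.* Regularity is trivial where $F<0$. Suppose that $F(y)=0$ and $y\ne0$. Then $F'(y)\ne0$, since otherwise (9) would give $f_n(y_n)>0$ whenever $y_n\neq0$. So $T_C(y)$ is the half-space $\{v:\langle F'(y),v\rangle\le0\}$. This contains $M_C(y)$, and Theorem 6 gives regularity.

*The origin.* Let $v\in M_C(0)$, with $t_k$ and $v^k$ as in Definition 4. For fixed $m$ and large $k$,

$$\|v^k\|^2\ge t_k^{-2}G(t_kv^k)\ge2\sum_{n\le m}(v^k_n)^2.$$

Hence $\|v\|^2+1\ge2\|v\|^2$. Thus $M_C(0)\subset\mathbb B$, and $d_C^-(0;h)\ge p_{\mathbb B}(h)=2^{-1/2}\|h\|$.

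For the upper estimate, let $x\notin C$ with $\|x\|\le\delta_m/2$, and let $v=v(x)$. Then $\|v\|\le\delta_m$. Optimality in (10) gives $F(v)\ge0$ and $x-v=\theta F'(v)/2$ for some $\theta\in[0,1]$. Write $F'(v)/2=a+b$, where $a$ is the part on the coordinates with $|v_n|\le\delta_n$. On these coordinates $a_n=v_n$, and $b$ is supported on $\{n>m\}$. By (9),

$$F(v)\ge\|a\|^2-\|b\|^2/(1-\delta_m).$$

Consequently

$$d_C(x)^2\ge\theta^2\big(\|a\|^2+\|b\|^2+F(v)\big)\ge\theta^2(2-\delta_m)\|a\|^2.$$

Since also $\theta\|b\|\le d_C(x)$, we obtain

$$\langle d_C'(x),h\rangle\le(2-\delta_m)^{-1/2}\|h\|+\Big(\sum_{n>m}h_n^2\Big)^{1/2}.$$

For $y\in C$ near $0$ and small $t>0$, integrate this along $[y,y+th]$, starting from the last point of the segment in $C$. Letting $m\to\infty$ and using (2), we get $d_C^0(0;h)\le2^{-1/2}\|h\|$. So $d_C$ is regular at $0$, $\partial d_C(0)=2^{-1/2}\mathbb B$, and $T_C(0)=\{0\}$. ∎

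## 4. THE NONCONVEX CASE: $x\in C$ AND GENERAL NORMS

Proposition 2 and Theorem 7 suggest that (1) might always survive in the limit, in the sense that every member of $\mathcal R_{\rm in}$ is a limit of truncated cones. This is false. The set below is built from surfaces that wind three times over a plane. A convex cone with nearly the same distance function would have to close up after one turn, and the norm is chosen to prevent this.

**THEOREM 10.** *Every infinite dimensional Banach space has an equivalent norm and a closed set $C\ni0$ such that $d_C$ is regular at $0$ and $\partial d_C(0)$ is not the limit of any net of truncated cones. The set $\partial d_C(0)$ can be taken to be a two dimensional parallelogram.*

*Proof.* *Step 1: Coordinates.* There is a bounded biorthogonal sequence $(e_k,e_k^*)$ with $e_k^*\to0$ weak*. Indeed, let $(g_i)$ be a weak* null sequence of unit vectors, and suppose that $k$ pairs have been chosen. The functionals

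$$g_i'=g_i-\sum_{l\le k}\langle g_i,e_l\rangle e_l^*$$

vanish at $e_1,\dots,e_k$, and $\|g_i'-g_i\|_0\to0$. For each $g$ in $E=\operatorname{span}\{e_1^*,\dots,e_k^*\}$ we have

$$\liminf_i\|g_i-g\|_0\ge\max\{\|g\|_0,1-\|g\|_0\}\ge1/2.$$

Since bounded subsets of $E$ are relatively compact, $\operatorname{dist}(g_i',E)>1/3$ for large $i$. Take $e_{k+1}^*=g_i'$ with $i>k$ so large that also $\|g_i'-g_i\|_0<1/(k+1)$. There is then a vector $e_{k+1}$ of norm at most $3$, annihilated by $E$, with $\langle e_{k+1}^*,e_{k+1}\rangle=1$.

Grouping this sequence in pairs gives uniformly bounded operators $J_n:\mathbb R^2\to X$ and $P_n:X\to\mathbb R^2$, $n\ge0$, such that

$$P_nJ_n=I,\qquad P_mJ_n=0\ \ (m\ne n),\qquad P_nh\to0\ \ (h\in X).$$

For $\zeta\in X^*$ write $\zeta[n]=J_n^*\zeta\in\mathbb R^2$. Let $|\cdot|$ be the Euclidean norm on $\mathbb R^2$.

*Step 2: The norm.* For $j\in\mathbb Z_{12}$ put

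$$h_j=\Big(\cos\frac{j\pi}2,\ \sin\frac{j\pi}2\Big),\qquad w_j=\Big(\cos\frac{j\pi}6,\ \sin\frac{j\pi}6\Big),\qquad a_j=h_j+h_{j+1}.$$

The vectors $h_j$ and $a_j$ depend only on $j$ modulo $4$, and the $a_j$ are the vertices of $[-1,1]^2$. With $\rho=4+\sqrt3$ and $n\ge1$, set

$$u_{j,n}=\frac2\rho(J_0h_j+J_nw_j),\qquad\xi_{j,n}=P_0^*a_j+P_n^*(w_j+w_{j+1}).$$

The numbers $c_k=\cos(k\pi/2)+\cos(k\pi/6)=c_{-k}$ are, for $k=0,\dots,6$,

$$2,\quad\tfrac{\sqrt3}2,\quad-\tfrac12,\quad0,\quad\tfrac12,\quad-\tfrac{\sqrt3}2,\quad-2.$$

We have $\langle\xi_{l,n},u_{j,n}\rangle=\frac2\rho(c_{j-l}+c_{j-l-1})$, while $|\langle\xi_{l,m},u_{j,n}\rangle|=2/\rho$ for $m\ne n$. Hence

$$|\langle\xi_{l,m},u_{j,n}\rangle|\le1,\qquad\langle\xi_{j,n},u_{j,n}\rangle=\langle\xi_{j,n},u_{j+1,n}\rangle=1.\tag{11}$$

Choose $\eta>0$ with $\eta\|\xi_{j,n}\|_0\le1$ for all $j$ and $n$, and define

$$b(\zeta)^2=|\zeta[0]|^2+\max\Big\{\eta^2\|\zeta\|_0^2,\ \sup_{1\le m<n}\big(|\zeta[m]|^2+|\zeta[n]|^2\big)\Big\}.$$

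Then $b(\xi_{j,n})^2=2+(2+\sqrt3)=\rho$. Since $u_{j+6,n}=-u_{j,n}$, the function

$$\zeta\mapsto\max\Big\{\rho^{-1/2}b(\zeta),\ \sup_{j,n}\langle\zeta,u_{j,n}\rangle\Big\}\tag{12}$$

is a weak* lower semicontinuous equivalent norm on $X^*$. It is therefore dual to an equivalent norm on $X$. From now on $\|\cdot\|$ and $\|\cdot\|_0$ denote the new norms. Thus $\|u_{j,n}\|\le1$ and, by (11), $\|\xi_{j,n}\|_0\le1$.

Let $D=P_0^*[-1,1]^2$. Its vertices are weak* limits of the $\xi_{j,n}$, so $D\in\mathcal D$. Its support function $p(h)$ is the $\ell_1$ norm of $P_0h$.

*Step 3: The set.* Put $z_{j,n}=J_0h_j-u_{j,n}$ and

$$A_n=\bigcup_{j\in\mathbb Z_{12}}(\mathbb R_+z_{j,n}+\mathbb R_+z_{j+1,n}),\qquad Y_n=\ker P_0\cap\ker P_n\cap\ker P_{n+1},$$

$$C_n=n^{-1}J_{n+1}w_0+A_n+Y_n.$$

Since $P_{n+1}=w_0/n$ on $C_n$, we have $0<d_{C_n}(0)\to0$. We verify (3) and (4) with $r=0$, dropping the index $n$ from $z$, $u$, and $\xi$.

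We claim that for $z\in A_n$, $t>0$, and each $i$, there is $z'\in A_n$ with

$$\|z+tJ_0h_i-z'\|\le t.\tag{13}$$

Write $z=\alpha z_j+\beta z_{j+1}$ with $\alpha,\beta\ge0$. If $h_i=h_j$, take $z'=z+tz_j$. If $h_i=-h_j=h_{j+2}$ and $t\le\alpha$, take $z'=z-tz_j$. In these cases the vector in (13) is $\pm tu_j$. If $h_i=-h_j$ and $t>\alpha$, take $z'=\beta z_{j+1}+(t-\alpha)z_{j+2}$. The vector in (13) is then $-\alpha u_j+(t-\alpha)u_{j+2}$. The cases $h_i=\pm h_{j+1}$ are symmetric, with $z_{j-1}$ in place of $z_{j+2}$. This proves (13).

Any $h\in X$ is the sum of $J_0P_0h$, an element of $Y_n$, and the vector $J_nP_nh+J_{n+1}P_{n+1}h$. The norm $\varepsilon_n$ of this last vector tends to $0$. Applying (13) once for each coordinate of $P_0h$ gives

$$d_{C_n}(c+th)\le t(p(h)+\varepsilon_n)\qquad\text{for all }c\in C_n.$$

This implies (3).

Next, $\langle\xi_l,z_i\rangle=\langle a_l,h_i\rangle-\langle\xi_l,u_i\rangle$. By (11), this is $0$ for $i=l,l+1$. It is nonpositive for $i=l-2,l-1,l+2$, because then $\langle a_l,h_i\rangle=-1$. So the four functionals $\xi_{j-1},\dots,\xi_{j+2}$ are nonpositive on $\mathbb R_+z_j+\mathbb R_+z_{j+1}$. They vanish on $Y_n$ and on the range of $J_{n+1}$. Hence each $c\in C_n$ satisfies $\langle\xi_l,c\rangle\le0$ for four consecutive indices $l$. Maximizing over these indices,

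$$\|th-c\|\ge t\max_l\langle\xi_l,h\rangle\ge t\big(p(h)-2|P_nh|\big).$$

This is (4). Lemma 1 now gives a closed set $C\ni0$ with $d_C$ regular at $0$ and $\partial d_C(0)=D$.

*Step 4: No convex approximation.* Suppose that $D$ is a limit of truncated cones. Then there is a sequence of closed convex cones $K$, whose index we suppress, such that

$$d_K(J_0h_j)\to1,\qquad d_K(J_0a_j)\to2\qquad(j\in\mathbb Z_4).$$

Choose $\zeta^j\in\mathbb B^0\cap K^0$ with $\langle\zeta^j,J_0a_j\rangle=d_K(J_0a_j)$. Since $\langle\zeta^j,J_0h_i\rangle\le d_K(J_0h_i)$ for $i=j,j+1$, it follows that $\zeta^j[0]\to a_j$.

Fix $j$ and let $\mu=(\zeta^{j-1}+\zeta^j)/2\in\mathbb B^0\cap K^0$. We have

$$\|\mu\|_0\,d_K(J_0h_j)\ge\langle\mu,J_0h_j\rangle\to1,$$

so $\|\mu\|_0\to1$. On the other hand, the parallelogram law for the first term of $b^2$ and the convexity of the second give

$$b(\mu)^2\le\rho-\tfrac14\big|\zeta^j[0]-\zeta^{j-1}[0]\big|^2\to\rho-1.$$

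By (12), there are indices $l_j\in\mathbb Z_{12}$ and $n_j\ge1$, depending on $K$, with $\langle\mu,u_{l_j,n_j}\rangle\to1$. Both $\zeta^{j-1}$ and $\zeta^j$ must then tend to $1$ on $u_{l_j,n_j}$. Passing to a subsequence, we may take the four indices $l_j$ to be constant. Thus

$$\langle\zeta^i[n_j],w_{l_j}\rangle\to\rho/2-\langle a_i,h_{l_j}\rangle\qquad(i=j-1,j).\tag{14}$$

Since $\rho-|\zeta^i[0]|^2\to2+\sqrt3<4$, we eventually have

$$|\zeta^i[m]|^2+|\zeta^i[n]|^2\le4\qquad(1\le m<n).\tag{15}$$

As $\rho/2+1>2$, relations (14) and (15) force $\langle a_i,h_{l_j}\rangle=1$ for $i=j-1,j$. This means that $l_j\equiv j\pmod4$.

Applying (14) twice to $\zeta^j$, we get

$$\langle\zeta^j[n_j],w_{l_j}\rangle+\langle\zeta^j[n_{j+1}],w_{l_{j+1}}\rangle\to2+\sqrt3>2\sqrt2.$$

If $\langle w_{l_j},w_{l_{j+1}}\rangle\le0$, then (15) bounds the left hand side by $2\sqrt2$, whether or not $n_j=n_{j+1}$. Hence $\langle w_{l_j},w_{l_{j+1}}\rangle>0$. But $l_{j+1}-l_j$ is $1$, $5$, or $9$ modulo $12$, and only the first value gives a positive inner product. Summing $l_{j+1}-l_j\equiv1$ over $j\in\mathbb Z_4$ yields $0\equiv4\pmod{12}$, a contradiction. ∎

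## 5. THE NONCONVEX CASE: $x\notin C$

Outside the set, a single description covers all separable spaces. Without a nearest point, $\partial d_C(x)$ need only be a limit of convex sets lying close to the dual unit sphere.

**THEOREM 11.** *For $D\in\mathcal D$ consider the following statements:*

(a) $D\in\mathcal R_{\rm out}$.

(b) *There are unit vectors $u_n\in X$ with $\liminf_n\|u_n+h\|\ge1+\psi_D^*(h)$ for all $h\in X$.*

(c) *$D$ is the limit of a sequence $D_n\in\mathcal D$ with $\inf_{\zeta\in D_n}\|\zeta\|_0\to1$.*

*In every Banach space, (c) implies (a) and (a) implies (b). If $X$ is separable, the three statements are equivalent.*

*Proof.* Write $p=\psi_D^*$.

(a) ⇒ (b). After a translation and a dilation, $D=\partial d_C(0)$ with $d_C(0)=1$. Choose $c_n\in C$ with $\|c_n\|\to1$ and put $u_n=-c_n/\|c_n\|$. For $0<t<1$, convexity of the norm gives

$$\liminf_n\|u_n+h\|-1\ge\liminf_n\frac{\|u_n+th\|-1}t\ge\frac{d_C(th)-1}t.$$

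By regularity, the right hand side tends to $p(h)$ as $t\downarrow0$.

(b) ⇒ (c), for separable $X$. Let $F_k$ be increasing finite dimensional subspaces with dense union. By compactness, for each $k$ there is a unit vector $u$ with

$$\|u+h\|\ge1+p(h)-1/k\qquad\text{for all }h\in\mathbb B\cap F_k.$$

For $a\in D$, apply the minimax theorem to $\langle\zeta,u+h\rangle-\langle a,h\rangle$ on $\mathbb B^0\times(\mathbb B\cap F_k)$. It gives $\zeta\in\mathbb B^0$ with

$$\langle\zeta,u\rangle-\|(\zeta-a)|_{F_k}\|\ge1-1/k.$$

This $\zeta$ is within $1/k$ of $a$ on $\mathbb B\cap F_k$, and it belongs to

$$D_k:=\{\zeta\in\mathbb B^0:\langle\zeta,u\rangle\ge1-1/k,\ \ \zeta\le p+\|\cdot\|/k\text{ on }F_k\}.$$

Hence $|\psi_{D_k}^*-p|\le\|\cdot\|/k$ on $F_k$, and (c) follows.

(c) ⇒ (a). Discarding finitely many terms, choose $\alpha_n\in(0,1)$ with $\alpha_n\to0$ such that $D_n$ misses $(1-\alpha_n)\mathbb B^0$. Weak* separation gives unit vectors $u_n$ with $\langle\zeta,u_n\rangle\ge1-\alpha_n$ for all $\zeta\in D_n$. Put $p_n=\psi_{D_n}^*$ and

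$$C_n=\{y:p_n(y)\le-1-\alpha_n\}.$$

This closed convex set contains $-\frac{1+\alpha_n}{1-\alpha_n}u_n$. Since $p_n$ is $1$-Lipschitz, $d_{C_n}\ge p_n+1+\alpha_n$. Therefore $1<d_{C_n}(0)\to1$, and (4) holds with $r=1$.

To prove (3), let $\|y+th\|<1$ and take $\xi\in\partial d_{C_n}(y+th)$. Since $y+th\notin C_n$, we have $\|\xi\|_0=1$ [7, Theorem 1]. Adding an element of the cone $K_n=\{p_n\le0\}$ does not increase $d_{C_n}$, so $\xi\in K_n^0$. The cone $\mathbb R_+D_n$ is weak* closed, because $D_n$ is weak* compact and omits $0$. Thus $K_n^0=\mathbb R_+D_n$ by the bipolar theorem. It follows that $\xi=\zeta/\|\zeta\|_0$ for some $\zeta\in D_n$, and $\|\xi-\zeta\|_0\le\alpha_n$. By convexity,

$$d_{C_n}(y+th)-d_{C_n}(y)\le t\langle\xi,h\rangle\le t\big(p_n(h)+\alpha_n\|h\|\big).$$

Lemma 1 now applies. ∎

Recall that the norm is *uniformly Gâteaux differentiable* if, for every $h$,

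$$\sup_{\|u\|=1}\big(\|u+th\|+\|u-th\|-2\big)=o(t)\qquad\text{as }t\downarrow0.$$

The next result shows that the hypothesis of Wu and Ye [17] cannot be weakened.

**COROLLARY 12.** *For any Banach space $X$ the following are equivalent:*

(a) *The norm is uniformly Gâteaux differentiable.*

(b) *Whenever $C$ is closed and $d_C$ is regular at $x\notin C$, $d_C$ is strictly differentiable at $x$.*

*Proof.* The implication (a) ⇒ (b) is in [17]. It also follows from Theorem 11(b), applied at $\pm th$, which gives $\psi_D^*(h)+\psi_D^*(-h)\le0$.

Assume (b). Taking $C=\{0\}$ shows that the norm is smooth. By the theorem of Hagler and Sullivan [13], $\mathbb B^0$ is then weak* sequentially compact. If (a) fails, there are $h$, $\varepsilon>0$, $t_n\downarrow0$, and unit vectors $u_n$ with

$$\|u_n+t_nh\|+\|u_n-t_nh\|\ge2+\varepsilon t_n.$$

Let $f_n$ and $g_n$ be norming functionals for $u_n+t_nh$ and $u_n-t_nh$. Both tend to $1$ on $u_n$, and $\langle f_n-g_n,h\rangle\ge\varepsilon$. Along a subsequence they converge weak* to distinct limits $f$ and $g$. The segments $[f_n,g_n]$ satisfy Theorem 11(c), so $[f,g]\in\mathcal R_{\rm out}$. This contradicts (b). ∎

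We turn to the opposite extreme. The norm of a separable space is *octahedral* if there are unit vectors $u_n$ with $\|u_n+h\|\to1+\|h\|$ for all $h$. Examples are $\ell_1$, $L_1[0,1]$, and $C[0,1]$.

**COROLLARY 13.** *For a separable Banach space $X$ the following are equivalent:*

(a) *The norm is octahedral.*

(b) $\mathcal R_{\rm out}=\mathcal D$.

(c) $\mathcal R_{\rm in}=\{D\in\mathcal D:0\in D\}$.

*Proof.* The equivalence of (a) and (b) follows from Theorem 11(b), since $\psi_D^*\le\psi_{\mathbb B^0}^*=\|\cdot\|$.

(b) ⇒ (c). Every member of $\mathcal R_{\rm in}$ contains $0$. Conversely, let $0\in D\in\mathcal D$, and take $D_n$, $\alpha_n$, $u_n$, and $K_n$ as in the last part of the proof of Theorem 11. The cone $K_n$ contains $-u_n$ but not $u_n$. Moreover,

$$\operatorname{co}(\{0\}\cup D_n)\subset\mathbb B^0\cap K_n^0\subset(1-\alpha_n)^{-1}\operatorname{co}(\{0\}\cup D_n).$$

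Hence $\mathbb B^0\cap K_n^0\to D$, and Proposition 2(a) applies.

(c) ⇒ (a). Since $\frac12\mathbb B^0$ is not a truncated cone, $X$ is infinite dimensional by [7, Theorem 8]. Given a finite dimensional subspace $F$ and $\varepsilon\in(0,1)$, take $u$ from Mazur's lemma and $g\in\mathbb B^0$ with $\langle g,u\rangle=1$. The function

$$p(h)=\max\{0,\ \varepsilon\langle g,h\rangle+(1-\varepsilon)d_{\mathbb Ru}(h)\}$$

is sublinear, and $0\le p\le\|\cdot\|$. By (c), there is a closed set $C\ni0$ such that $d_{nC}(h)=n\,d_C(h/n)\to p(h)$ for all $h$.

Put $k=u/\varepsilon$, so that $p(k)=1$. Choose $c_n\in nC$ with $\|k-c_n\|\to1$, and let $u_n=(k-c_n)/\|k-c_n\|$. For $h\in F$,

$$\liminf_n\|u_n+h\|\ge p(k+h)\ge1+(1-3\varepsilon)\|h\|.$$

A diagonal argument over a dense sequence in $X$ gives (a). ∎

*Remark.* A Banach space has an equivalent octahedral norm if and only if it contains $\ell_1$ [12]. So a separable space can be renormed to satisfy (b) and (c) exactly when it contains $\ell_1$. Cobollo and Hájek [10] construct norms on $\ell_1$ that are both smooth and octahedral. For such a norm, a regular distance function can have $\partial d_C(x)=\mathbb B^0$ at a point $x\notin C$. If $x$ had a nearest point, this set would be a singleton by [7, Theorem 16].

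## 6. CONCLUDING REMARKS

We set out to find what replaces the formulas of [7] when finite dimensionality and nearest points are given up. For $x\in C$ in $\ell_q(\Gamma)$, the tangent and contingent cones must be replaced by the sets $L_C(x)$ and $M_C(x)$. With this change, the formula for the contingent derivative, the criterion for regularity, and the formula for the subdifferential all have exact counterparts (Proposition 5 and Theorem 6). Theorem 7 shows that the last of these cannot be sharpened. For $x\notin C$, Theorem 11 gives the full range of subdifferentials in separable spaces.

Two questions are left open. We do not know whether the conditions of Theorem 11 are equivalent in nonseparable spaces. We also have no description of $\mathcal R_{\rm in}$ for an arbitrary norm. In separable infinite dimensional spaces it contains all limits of truncated cones. It contains nothing else in $\ell_q$, $1<q<\infty$, or when the norm is octahedral. Theorem 10 shows that a general description will have to involve nonconvex cones.
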